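# How Large Must Coalitions Be? A Sharp Population-Free Law for Altruistic Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When groups of up to $k$ altruistic agents can jointly revise their strategies in a congestion game, the equilibria range from local optima to global optima as $k$ grows. Existing bounds on this transition are indexed by the number of agents. We determine it in terms of the number $m$ of resources, for arbitrarily many unit-weight agents and polynomial latencies of degree at most $d$ with non-negative coefficients. For $256\le m\le k\le 2^{m/32}$, the $k$-strong price of anarchy is $1+\Theta(\Lambda^{-2})$, where $\Lambda=\log k/\log(m/\log k)$. When $\Lambda$ and $m/\log k$ both diverge, the leading constant is exactly $\pi^2d(d+1)/8$. The lower bounds already hold for routing in acyclic networks. In the same range, no common objective chosen without knowledge of the strategy sets improves the order $\Lambda^{-2}$. For games played locally on bounded-degree graphs with boundedly many resources per edge, we also characterize when coalitions of constant size give near-optimal equilibria.

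## I. Introduction

Agents who share congestible resources can settle on poor outcomes even when all of them try to minimize the total cost. With affine latencies, the price of anarchy is $5/2$ for selfish agents [3] and $3$ for altruistic ones [4]. The loss under altruism comes entirely from agents moving one at a time.

Ferguson, Paccagnan, Pradelski, and Marden [1] therefore let groups of up to $k$ altruists move together. They bounded the resulting $k$-strong price of anarchy by linear programs indexed by the number of agents $n$. These programs do not depend on the number of resources, and the accompanying worst-case games have more than $n!$ of them. A road network or data center is different: its infrastructure is limited, while its population may be enormous. Its operator needs to know how large the groups must be for a given infrastructure, whatever the population.

We answer this question for unit-weight agents and polynomial latencies of degree at most $d$ with non-negative coefficients. For small fixed $\varepsilon$ and a large number $m$ of resources, the coalition size that is necessary and sufficient for a price of anarchy of $1+\varepsilon$ is
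$$k=m^{(1+o(1))\,\pi\sqrt{d(d+1)/(8\varepsilon)}},$$
where $m\to\infty$ first and then $\varepsilon\to0$. Thus the population drops out and polynomially large coalitions achieve any fixed accuracy, but no single polynomial achieves every accuracy.

Theorem 1 gives the law behind this formula, for $k$ from linear to exponential in $m$. Theorem 2 shows that its order cannot be improved by redesigning the common objective, unless the designer knows the strategy sets. Theorem 3 identifies the bounded-degree spatial layouts on which the dependence on $m$ also disappears. Proposition 1 addresses a question raised in [1]: with affine latencies, the worst-case guarantee of altruism overtakes the selfish value $5/2$ at coalition size $\Theta(m)$.

*Related Work -* The closest results are those of [1] and its companion [2], which also treats utility design. Both average the equilibrium conditions over uniformly random coalitions, extending coalitional smoothness [5]. We also average over deviations toward an optimum, but we build the coalition from the load pattern of the game.

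One population-free guarantee follows from integer programming. Graver bases certify optimality for separable convex objectives [6], and the Steinitz bound on their elements [7] then implies that $k=(2m+1)^m$ gives exact optimality. We know of no earlier quantitative law below that size. Whether stability against small groups implies efficiency is also a classical question for exchange economies [8].

For the spatial results we use familiar ideas. Partitions with small boundary make local search effective [9], while locality gaps can persist for moves of linear size [10]. The partition parameter we use is a form of fractional fragility, whose rates on trees and planar graphs are known [11]. Hutchcroft, Rospuskova, and Tamuz [12] link a related amenability condition to efficiency in a different model, coordination with a limited communication radius.

## II. Preliminaries

Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. We fix an integer $d\ge1$ and write
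$$p=d+1,\qquad \kappa_d=\frac{\pi^2d(d+1)}8 .$$
Implied constants may depend on $d$.

### A. Collaborative Decision-Making

Each agent $i$ in a finite set $N$ picks a strategy $s_i\in\mathcal S_i$, and a joint strategy $s$ has system cost $C(s)\ge0$. The agents share an objective $\Phi$.

**Definition 1.** A joint strategy $s$ is a *$k$-strong equilibrium* if $\Phi(s)\le\Phi(s'_\Gamma,s_{-\Gamma})$ for every group $\Gamma\subseteq N$ with $|\Gamma|\le k$ and every group strategy $s'_\Gamma$.

Every global minimizer of $\Phi$ is such an equilibrium. The *$k$-strong price of anarchy* $\mathrm{SPoA}_k$ of a game is the largest system cost of a $k$-strong equilibrium divided by the minimum system cost, with $0/0=1$. For a class of games we take the supremum. Except in Section IV, agents are *altruistic*, meaning $\Phi=C$.

### B. Congestion Games

Strategies are subsets of a finite resource set $\mathcal E$. The load $|s|_e$ is the number of agents using $e$. Each latency $\ell_e$ is a polynomial of degree at most $d$ with non-negative coefficients, and
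$$C(s)=\sum_{e\in\mathcal E}c_e(|s|_e),\qquad c_e(x)=x\ell_e(x).$$
Thus $c_e$ is a non-negative combination of $x,x^2,\dots,x^p$.

Let $\mathcal G_{d,m}$ be the class of these games with at most $m$ resources and any number of agents. In a *routing game*, the resources are the edges of a directed graph, and each agent may take any path from its own origin to its own destination.

## III. Altruistic Collaboration

Our main result determines the efficiency of collaboration over $\mathcal G_{d,m}$.

**Theorem 1.** *Let $256\le m\le k\le2^{m/32}$, and put*
$$\xi=\frac m{\log k},\qquad \Lambda=\frac{\log k}{\log\xi}.$$

*(i) Uniformly in this range, $\mathrm{SPoA}_k(\mathcal G_{d,m})=1+\Theta(\Lambda^{-2})$.*

*(ii) If $\Lambda\to\infty$ and $\xi\to\infty$, then*
$$\mathrm{SPoA}_k(\mathcal G_{d,m})=1+\frac{\kappa_d+o(1)}{\Lambda^2}.$$

*Both statements also hold for the subclass of routing games on acyclic graphs with at most $m$ edges.*

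If $k=\lfloor m^\alpha\rfloor$ with $\alpha\ge1$ fixed, then $\Lambda\to\alpha$ as $m\to\infty$. Since $\mathrm{SPoA}_k$ is non-increasing in $k$, part (ii) gives the formula in the introduction. For affine latencies the required exponent is asymptotic to $\pi/(2\sqrt\varepsilon)$.

The upper bound rests on the following idea. Few agents use lightly loaded resources, so one coalition can hold all of them. Their joint move disturbs heavier resources, whose users must then join, and so on. A coalition of size $k$ can afford about $\Lambda$ such rounds. We let the probability of joining decay along a cosine over these rounds. As with smooth cutoffs in spectral theory, the loss is then quadratic in the slope.

*Proof of Theorem 1:* We treat the two directions separately.

**Proof of upper bound:** Fix joint strategies $s,s^*$ with loads $a_e,b_e$. Define
$$z_{ie}=\mathbf 1[e\in s_i^*]-\mathbf 1[e\in s_i],\qquad N_e=\{i:z_{ie}\ne0\},\qquad z_e(\Gamma)=\sum_{i\in\Gamma}z_{ie}.$$
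At most $b_e$ agents have $z_{ie}=1$, and at most $a_e$ have $z_{ie}=-1$. For a partition $\mathcal P$ of $N$, let
$$X_e=\sum_{\Gamma\in\mathcal P}\big[c_e(a_e+z_e(\Gamma))-c_e(a_e)\big]-\big[c_e(b_e)-c_e(a_e)\big].$$
Suppose $s$ is a $k$-strong equilibrium and every part has at most $k$ agents. Summing $C(s)\le C(s^*_\Gamma,s_{-\Gamma})$ over the parts gives
$$C(s)-C(s^*)\le\sum_eX_e.\tag{1}$$

Since $X_e$ is linear in $c_e$, it suffices to bound it for monomials $c_e(x)=x^q$. Dropping the subscript on the loads, we then have
$$X_e=\sum_{\Gamma\in\mathcal P}D(z_e(\Gamma))-D(b-a),\qquad D(v)=(a+v)^q-a^q-qa^{q-1}v.\tag{2}$$
On $[-a,\infty)$ the function $D$ is convex and non-negative, with $D(0)=0$. For $q=1$ it vanishes.

We will use the standard fact that, for all games and all $k\ge 1$,
$$\mathrm{SPoA}_k=O(1).\tag{3}$$
To verify it, sum the cost changes of the unilateral deviations to $s^*$. By convexity, a resource with cost $x^q$ contributes at most
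$$b\big((a+1)^q-a^q\big)-a\big(a^q-(a-1)^q\big)\le qb(a+b)^{q-1}-a^q\le O(b^q)-\tfrac12a^q.$$
At an equilibrium the total is non-negative, which gives (3).

**Lemma 1.** *For every $\gamma\in(0,1)$ there is $A=A(d,\gamma)$ such that the following holds for all integers $J\ge A$. Suppose at most $m\ge1$ of the sets $N_e$ are non-empty, and each agent lies in at most $R$ of them. Then there is a random partition of $N$ whose parts have size at most*
$$2mJ^3\big(2+A\min\{R,m/J\}\big)^J\tag{4}$$
*and which satisfies, for every resource $e$,*
$$\mathbb E X_e\le\frac{(1+\gamma)\kappa_d}{J^2}\cdot\frac{c_e(a_e)+c_e(b_e)}2.\tag{5}$$

*Proof.* We choose an integer $K\ge8$ that is large in terms of $d$ and $\gamma$, and then $A>2K$ large in terms of $d,\gamma,K$. Resources with $N_e=\emptyset$ have $X_e=0$ and are ignored.

*Step 1: levels.* Call $e$ *light* if $\max\{a_e,b_e\}\le J^3$, and *heavy* otherwise. Let $W_0$ be the union of the sets $N_e$ over light resources, so that $|W_0|\le2mJ^3$.

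For $j=1,\dots,J-1$, *absorb* every heavy resource that has not yet been absorbed and satisfies
$$\sum_{l=0}^{j-1}|N_e\cap W_l|\ge\frac{|N_e|}K.\tag{6}$$
Form $W_j$ by adding to $W_{j-1}$ the sets $N_e$ of these resources.

Let $m_j$ be the number of resources absorbed at step $j$, and let $U_j=\sum_{l\le j}|W_l|$. Summing (6) over those resources shows that step $j$ adds at most $K\min\{R,m_j\}U_{j-1}$ agents. Hence
$$U_j\le\big(2+K\min\{R,m_j\}\big)U_{j-1}.$$
Because $\sum_jm_j\le m$, the AM-GM inequality shows that $|W_{J-1}|$ is at most (4).

The level $l(i)$ of an agent is the first $l$ with $i\in W_l$, or $J$ if there is none. The level of a heavy resource is the step at which it is absorbed, or $J$ if it never is. A heavy resource of level $j$ satisfies
$$l(i)\le j\quad(i\in N_e),\qquad \sum_{i\in N_e}\big(j-1-l(i)\big)_+\le\frac{|N_e|}K.\tag{7}$$
Indeed, the sum is zero for $j=1$. For $j>1$ it equals the left side of (6) at step $j-1$, when $e$ was not absorbed.

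*Step 2: the coalition.* Put $\eta=\pi/(2(J-K))$. Let $\eta_j=\eta/2$ for $j\le2K$ and $\eta_j=\eta$ for $j>2K$. Set $\theta_j=\eta_1+\dots+\eta_j$, so that $\theta_0=0$ and $\theta_J=\pi/2$.

Each agent joins a coalition $\Gamma$ independently with probability $y_i=\cos\theta_{l(i)}$. All other agents form singletons. Since $W_0\subseteq\Gamma\subseteq W_{J-1}$, the size bound holds, and $X_e=0$ on light resources.

*Step 3: fluctuations.* Fix a heavy resource of level $j$ with cost $x^q$, where $2\le q\le p$. Write
$$\lambda=\max\{a,b\},\qquad t=b-a,\qquad u=\mathbb Ez_e(\Gamma),\qquad Q=\binom q2.$$
All loads in (2) lie in $[0,2\lambda]$, where $D''\le2Q(2\lambda)^{q-2}$. Apply Taylor's theorem around $u$ for the coalition and around $0$ for the singletons. Using $|N_e|\le2\lambda$ and $\lambda>J^3$, we get
$$\begin{aligned}\mathbb EX_e&\le D(u)-D(t)+Q(2\lambda)^{q-2}\sum_{i\in N_e}\big[y_i(1-y_i)+(1-y_i)\big]\\&\le D(u)-D(t)+O(\lambda^q/J^3).\end{aligned}\tag{8}$$

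*Step 4: the mean.* The steps $\eta_j$ are non-decreasing, so every $i\in N_e$ satisfies
$$0\le y_i-\cos\theta_j\le\eta_j\big(j-l(i)\big)\sin\theta_j.$$
Put $h=(1+2/K)\eta_j\lambda$. By (7), the sum of $y_i-\cos\theta_j$ over agents with $z_{ie}=1$ lies in $[0,h\sin\theta_j]$. The same is true for agents with $z_{ie}=-1$. Subtracting the two sums gives
$$|u-t\cos\theta_j|\le h\sin\theta_j.\tag{9}$$
In particular $0\le a+u\le\lambda+h$, and Cauchy-Schwarz gives $u^2\le t^2+h^2$.

Whenever $0\le a+v\le\lambda+h$, we have $|D'(v)|\le2Q(\lambda+h)^{q-2}|v|$. There are three possibilities.

- If $ut\ge0$ and $|u|\le|t|$, then $D(u)\le D(t)$.
- If $ut\ge0$ and $|u|>|t|$, integration gives $D(u)-D(t)\le Q(\lambda+h)^{q-2}(u^2-t^2)$.
- If $ut<0$, then (9) gives $|u|\le h$, so $D(u)\le Q(\lambda+h)^{q-2}h^2$.

In every case,
$$D(u)-D(t)\le Q(\lambda+h)^{q-2}h^2=\big(1+O(1/K)\big)Q\eta_j^2\lambda^q.\tag{10}$$

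*Step 5: replacing the larger load by an average.* We claim that
$$D(u)-D(t)\le\big(1+O(1/K)\big)Q\eta^2\,\frac{a^q+b^q}2.\tag{11}$$
If $j\le2K$, this follows from (10) and $\eta_j=\eta/2$. If $|t|\le4\lambda/K$, it follows from (10) and $\min\{a,b\}\ge(1-4/K)\lambda$.

In the remaining case $\theta_j\ge K\eta$ and $|t|>4\lambda/K$, so
$$h\le2\eta\lambda\le|t|\theta_j/2\le|t|\tan(\theta_j/2).$$
The identity $\cos\theta+\sin\theta\tan(\theta/2)=1$ and (9) now give $|u|\le|t|$. Thus $D(u)\le D(t)$ if $ut\ge0$. If $ut<0$, then $D(u)=O(\lambda^q/J^2)$ by Step 4, while
$$D(t)=t^2\sum_{r=0}^{q-2}(r+1)a^rb^{q-2-r}\ge t^2\lambda^{q-2}\ge\frac{16\lambda^q}{K^2}.$$
So again $D(u)\le D(t)$ when $A$ is large. This proves (11).

Finally, $Q\eta^2\le\kappa_d/(J-K)^2$. For $K$ and then $A$ large enough, (8) and (11) give (5). ∎

Let $s$ be a $k$-strong equilibrium and $s^*$ an optimum. If $J\ge A$ and (4) is at most $k$, then (1) and (5) give, for large $J$,
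$$C(s)\le\left(1+\frac{(1+\gamma)\kappa_d}{J^2}+O(J^{-4})\right)C(s^*).\tag{12}$$

Take $J=\lfloor\beta\Lambda\rfloor$ with $\beta\in(0,1)$ fixed. We have $\log k=\Lambda\log\xi$ and $m=\Lambda\xi\log\xi$, and the function $J\mapsto J\log(2+Am/J)$ is increasing. For large $\Lambda$, the logarithm of (4) divided by $\log k$ is therefore at most
$$O\!\left(\frac{\log\Lambda}\Lambda\right)+\beta\,\frac{\log\big(2+A\beta^{-1}\xi\log\xi\big)}{\log\xi}.\tag{13}$$

For part (i), take $\gamma=1/2$. Choose $\beta$ so small that the second term of (13) is at most $1/2$ for every $\xi\ge32$. Then (12) applies once $\Lambda$ exceeds a constant, and (3) covers bounded $\Lambda$.

For part (ii), expression (13) tends to $\beta$, so (12) eventually applies for every $\beta<1$ and $\gamma\in(0,1)$. Letting $\beta\to1$ and $\gamma\to0$ completes the upper bound.

**Proof of lower bound:** We construct a *cascade*, in which one agent can profitably switch only if many others adjust.

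*The game.* Fix integers $M\ge2$ and $J\ge1$ with $M^J\ge 2k$. Level $0$ consists of $n_0=1$ agent, the *leader*. For $j\in[J]$, level $j$ consists of $M$ groups of $\nu_j$ agents, where $1\le\nu_j\le n_{j-1}$. Put $n_j=M\nu_j$ and $x_j=n_j/M^j$, with $x_0=1$.

For $j\in[J]$ and $i\in[M]$, there are resources $e^+_{j,i}$ and $e^-_{j,i}$, each with cost $c(x)=M^{-1}(x/n_{j-1})^p$. Let $E_j^\pm=\{e^\pm_{j,i}:i\in[M]\}$ and $E^\pm_{J+1}=\emptyset$. One further resource $e_0$ has constant latency $g$. These agents have two strategies each:

| Agent | Old strategy | New strategy |
|---|---|---|
| Leader | $\{e_0\}\cup E_1^-$ | $E_1^+$ |
| Member of group $(j,i)$ | $\{e^+_{j,i}\}\cup E^-_{j+1}$ | $\{e^-_{j,i}\}\cup E^+_{j+1}$ |

We also add $n_{j-1}-\nu_j$ agents whose only strategy is $\{e^+_{j,i}\}$.

Let $Y_{j,i}$ and $Y_j$ count the agents playing their new strategy in group $(j,i)$ and in level $j$. The load on $e^\pm_{j,i}$ is $n_{j-1}\pm(Y_{j-1}-Y_{j,i})$. With $F(v)=(1+v)^p+(1-v)^p-2$, this gives
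$$C=2J+g(1-Y_0)+\frac1M\sum_{j,i}F\!\left(\frac{Y_{j-1}-Y_{j,i}}{n_{j-1}}\right).\tag{14}$$

The binomial theorem gives $F(v)\ge p(p-1)v^2$. Put $f_j=Y_j/M^j$. Jensen's inequality over $i$, followed by Cauchy-Schwarz over $j$, yields
$$C-2J-g(1-f_0)\ge p(p-1)\sum_{j=1}^J\frac{(f_{j-1}-f_j)^2}{x_{j-1}^2}\ge\frac{p(p-1)(f_0-f_J)^2}{\sum_{j=1}^Jx_{j-1}^2}.\tag{15}$$

The all-old profile costs $2J+g$. After at most $k$ agents deviate from it, $f_0\in\{0,1\}$ and $f_J\le k/M^J$. By (15), the all-old profile is a $k$-strong equilibrium when
$$g=\frac{p(p-1)(1-k/M^J)^2}{\sum_{j=1}^Jx_{j-1}^2}.\tag{16}$$
The all-new profile costs $2J+\sum_jF(\delta_j)$, where $\delta_j=1-x_j/x_{j-1}$.

*The network.* For each $j\in[J]$ and each sign, arrange the resources of $E_j^\pm$ as edges along a directed chain, with a zero-latency edge between consecutive ones. Represent each of $E^\pm_{J+1}$ by a single vertex. Add zero-latency edges as follows:

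- from an origin for level $j$ to the starts of both chains $E^\pm_{j+1}$, for $0\le j\le J$;
- from the end of $E^\mp_{j+1}$ to the tail of $e^\pm_{j,i}$;
- from the heads of $e^\pm_{j,i}$ to a destination for group $(j,i)$;
- from the end of $E_1^+$ to the leader's destination.

The edge $e_0$ joins the end of $E_1^-$ to the leader's destination. Each single-strategy agent travels from the tail to the head of its resource.

This graph is acyclic and has $8MJ+4$ edges. Each listed strategy is realized by a path, and every available path contains all resources of one of the agent's listed strategies. Since costs are monotone, the all-old profile remains a $k$-strong equilibrium.

*The parameters.* Choose
$$M=\lfloor\xi/16\rfloor,\qquad J=\lceil\log k/\log M\rceil+2.\tag{17}$$
Since $\xi\ge32$ and $\log k\ge8$, we have $M\ge2$ and $J\le\frac{11}8\log k$. Hence $8MJ+4\le m$. Also $M^J\ge M^2k\ge4k$. From $\log\xi\le6\log M$ and $\Lambda\ge1$ we get $J\le9\Lambda$.

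For part (i), take $\nu_j=M^{j-1}$, which we call the *uniform cascade*. Here $x_j=1$ and $\delta_j=0$. Whenever $M^J\ge2k$, (16) gives
$$\mathrm{SPoA}_k\ge1+\frac g{2J}\ge1+\frac1{4J^2}.\tag{18}$$

For part (ii), (17) gives $J=(1+o(1))\Lambda\to\infty$ and $k/M^J\to0$. Fix $\psi\in(0,\pi/2)$; implied constants below may depend on it. Set
$$\eta=\frac{\pi/2-\psi}J,\qquad\psi_j=\psi+j\eta,\qquad\hat x_j=\frac{\sin\psi}{\sin\psi_j},\qquad\nu_j=\lceil M^{j-1}\hat x_j\rceil.$$
The sequence $\hat x_j$ decreases from $1$, so $\nu_j\le n_{j-1}$ as required.

The rounding errors $\epsilon_j=x_j-\hat x_j$ satisfy
$$0\le\epsilon_j\le\min\{1-\hat x_j,2^{1-j}\}=O\big(\min\{j/J,2^{-j}\}\big).$$
Thus $\sum_j\epsilon_j^2=O(\log^3J/J^2)=o(\eta)$. Since $x_j\ge\sin\psi$, we also have $\delta_j=\eta\cot\psi_j+O(\eta^2+\epsilon_j+\epsilon_{j-1})$. Passing to Riemann sums,
$$\eta\sum_jx_{j-1}^2\to\int_\psi^{\pi/2}\frac{\sin^2\psi}{\sin^2v}\,dv=\sin\psi\cos\psi,$$
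$$\frac1\eta\sum_j\delta_j^2\to\int_\psi^{\pi/2}\cot^2v\,dv=\cot\psi-\frac\pi2+\psi.$$

Moreover $\max_j\delta_j\to0$, so $F(\delta_j)=(1+o(1))p(p-1)\delta_j^2$ uniformly in $j$. Using $1/(\sin\psi\cos\psi)=\cot\psi+\tan\psi$, we find that the all-old cost exceeds the all-new cost by
$$g-\sum_jF(\delta_j)=p(p-1)\,\eta\left(\frac\pi2+\tan\psi-\psi+o(1)\right).$$
The all-new cost is $2J+o(1)$, and $\tan\psi\ge\psi$. Therefore
$$\mathrm{SPoA}_k-1\ge\frac{p(p-1)\,\pi\,(\pi/2-\psi)-o(1)}{4J^2}.$$
Letting $\psi\to0$ gives the constant $\kappa_d$. ∎

*Remark.* If every strategy contains at most $r\ge2$ resources, Lemma 1 applies with $R=2r$. For $\varepsilon\le1$, coalitions of size $m\cdot r^{O(1/\sqrt\varepsilon)}$ then guarantee $1+\varepsilon$. For bounded route lengths, this size is linear in $m$.

## IV. Designed Collaboration

When agents act alone, a well-chosen objective performs better than altruism [4]. We now show that such redesign cannot change the order in Theorem 1.

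An *oblivious design* receives $k$, the agents, the resources, and the latencies. It outputs an arbitrary function $\Phi:(2^{\mathcal E})^N\to\mathbb R$. This function need not be separable, anonymous, or efficiently computable. The only restriction is that the design does not see the strategy sets. Altruism is one example.

**Theorem 2.** *For $m$, $k$, and $\Lambda$ as in Theorem 1, every oblivious design has $k$-strong price of anarchy at least $1+1/(2000\Lambda^2)$ over $\mathcal G_{d,m}$.*

*Proof.* Let $G$ be the uniform cascade with parameters (17), in its two-strategy form, but with $g=1/(8J)$. Every game obtained from $G$ by shrinking strategy sets receives the same objective $\Phi$.

Put $\varepsilon=1/(24J^2)$, and suppose all these games have price of anarchy at most $1+\varepsilon$. In each of them, a minimizer of $\Phi$ then costs at most $1+\varepsilon$ times the optimum. By (15), every profile satisfies
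$$C\ge2J+g(1-f_0)+\frac{2(f_0-f_J)^2}J.\tag{19}$$

First confine the leader to its old strategy, and let $s$ minimize $\Phi$ in that game. Comparison with the all-old profile gives
$$C(s)\le(1+\varepsilon)(2J+g)\le2J+\frac1{4J}.$$
By (19), $f_J(s)\le1/4$.

Next consider $G$ itself. The all-new profile costs $2J$, whereas $C(s)\ge2J+g>(1+\varepsilon)2J$. So $s$ is not a $k$-strong equilibrium of $G$. Some $s'$ that differs from $s$ in at most $k$ agents therefore has $\Phi(s')<\Phi(s)$.

Finally, starting from $G$, confine to the old strategy every level-$J$ agent who plays it in both $s$ and $s'$. This game contains $s$ and $s'$, and all its profiles have $f_J\le1/4+k/M^J\le1/2$. Let $s''$ minimize $\Phi$ in it. Since $\Phi(s'')<\Phi(s)$, the choice of $s$ forces the leader to play its new strategy in $s''$. Then (19) gives
$$C(s'')\ge2J+\frac1{2J}>2J+\frac3{8J}\ge(1+\varepsilon)C(s),$$
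a contradiction. The theorem follows from $J\le9\Lambda$. ∎

## V. Spatially Local Collaboration

When agents use only nearby resources, the required coalition size may be independent of $m$ as well.

Fix $\Delta\ge3$ and $B\ge5$; constants in this section may depend on them. Let $H$ be a finite connected graph with at least two vertices and maximum degree at most $\Delta$. In a game of the class $\mathcal G_{d,H}$, each resource is hosted by an edge of $H$, with at most $B$ per edge. Each agent sits at a vertex and can use only resources on incident edges. A vertex may hold any number of agents.

Let $\sigma_H(t)$ be the least $\sigma$ such that some random partition of the vertices, into clusters of size at most $t$, separates the ends of each edge with probability at most $\sigma$.

**Theorem 3.** *For every such $H$ and every $k\ge2$,*
$$1+\frac{\sigma_H(k)}3\le\mathrm{SPoA}_k(\mathcal G_{d,H})\le1+O\!\left(\sigma_H(\sqrt k)+\frac1{\log^2k}\right).$$
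*If $H$ contains a path with $\lceil\log k\rceil+1$ edges, then also $\mathrm{SPoA}_k(\mathcal G_{d,H})\ge1+\Omega(1/\log^2k)$.*

Consequently, over any family of such graphs, the price of anarchy tends to $1$ uniformly as $k\to\infty$ if and only if $\sup_H\sigma_H(k)\to0$.

*Proof of Theorem 3:*

**Proof of upper bound:** Let $s$ be a $k$-strong equilibrium and $s^*$ an optimum. Draw a vertex partition attaining $\sigma_H(\sqrt k)$.

For each cluster, apply Lemma 1 with $\gamma=1/2$ to $s$ and the profile in which only that cluster's agents switch to $s^*$. Restrict the resulting partition to those agents. Here $m\le B\Delta\sqrt k$ and $R\le B\Delta$, so for large $k$ some $J=\Omega(\log k)$ makes (4) at most $k$. Together these partitions form a partition of $N$.

A resource on an unseparated edge is used by only one cluster, so it satisfies (5). For any other resource we use (2). The function $D$ is monotone in $|v|$ and superadditive on each side of zero, so every partition satisfies
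$$X_e\le D(-a)+D(b)\le2^p(a^q+b^q).$$
Taking expectations in (1) gives $C(s)-C(s^*)\le\varepsilon\,(C(s)+C(s^*))$ with $\varepsilon=O(\sigma_H(\sqrt k)+1/\log^2k)$. This proves the bound when $\varepsilon\le1/2$ and $k$ is large. The other cases follow from (3).

**Proof of lower bound:** Let $V$ be the vertex set, and let $\partial S$ denote the edges leaving $S\subseteq V$. Consider the linear program with variables $\omega_S\ge0$, indexed by non-empty sets with $|S|\le k$:
$$\min\tau\quad\text{s.t.}\quad\sum_{S\ni v}\omega_S=1\ \ \text{for each vertex }v,\qquad\sum_{S:\,uv\in\partial S}\omega_S\le\tau\ \ \text{for each edge }uv.$$

Its value $\tau$ is at least $\sigma_H(k)$, by the rounding of [14]. Namely, sample sets repeatedly in proportion to $\omega$, and assign each vertex to the first set containing it. An edge is separated only if the first set meeting it contains exactly one end. This has probability at most $\tau$.

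By duality, there are edge weights $w\ge0$ of total $1$ and real numbers $g_v$ such that
$$g(V)=\tau,\qquad g(S)\le w(\partial S)\quad\text{whenever }|S|\le k.\tag{20}$$

Place one agent at each vertex, and put $\mu=2^p-2\ge2$. Edge $uv$ hosts resources $e_{uv}$ and $e_{vu}$, each with cost $w_{uv}x^p$. The old strategy of $v$ uses $e_{vu}$ for all neighbors $u$, and its new strategy uses $e_{uv}$ for all neighbors $u$.

Agent $v$ also has a private resource of constant latency $\mu|g_v|$ on an incident edge. It belongs to the old strategy if $g_v>0$ and to the new one otherwise. Each edge thus hosts at most four resources.

If the agents in $S$ switch from old to new, the cost changes by
$$\mu\big(w(\partial S)-g(S)\big).\tag{21}$$
By (20), the all-old profile is a $k$-strong equilibrium, and it costs $\mu\tau$ more than the all-new profile.

The singleton constraints give $\sum_v(g_v)_+\le2$. Since $g(V)\ge0$, also $\sum_v(-g_v)_+\le2$. The all-new profile therefore costs at most $2+2\mu\le3\mu$, and the ratio is at least $1+\tau/3$.

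For the last assertion, take the uniform cascade with $M=2$ and $J=\lceil\log k\rceil+1$. Along a path $v_0,\dots,v_J$, place level $j$ at $v_j$, the resources $E_j^\pm$ on $v_{j-1}v_j$, and $e_0$ on $v_0v_1$. Then apply (18). ∎

**Corollary 1.** *In this model, the supremum of $\mathrm{SPoA}_k(\mathcal G_{d,H})$ is $1+\Theta(1/\log^2k)$ over grids of any fixed dimension. It is $1+\Theta(1/\log k)$ over connected planar graphs of maximum degree at most $\Delta$.*

*Proof.* In dimension $r$, randomly shifted cubes give $\sigma_H(t)=O(t^{-1/r})$, and large grids contain long paths.

For every $\rho\ge1$, a planar graph has a random partition into sets of diameter at most $\rho$ in the graph metric that separates each edge with probability $O(1/\rho)$ [13]. These sets have at most $\Delta^{\rho+1}$ vertices, so $\sigma_H(t)=O(1/\log t)$.

Conversely, take a complete binary tree of depth $L=\lceil\log k\rceil+1$. A cluster of size at most $k$ containing the root misses at least half of the leaves. A uniformly random root-to-leaf path therefore contains a separated edge with probability at least $1/2$, so $\sigma_H(k)\ge1/(2L)$. ∎

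## VI. Altruism Versus Selfishness

For affine latencies, the same methods give explicit guarantees at moderate coalition sizes.

**Proposition 1.** *For every integer $T\ge2$,*
$$\mathrm{SPoA}_{Tm}(\mathcal G_{1,m})\le2+\frac9{T-1}.$$
*In particular, $k=20m$ gives a value below $5/2$. If $m\to\infty$ and $1\le k=o(m)$, then $\mathrm{SPoA}_k(\mathcal G_{1,m})\to3$.*

*Proof.* Let $W$ be the union of the sets $N_e$ with $|N_e|\le T$, so that $|W|\le Tm$. With probability $1/2$, use $W$ as one part and singletons elsewhere. Otherwise use only singletons. By (1) and (2), it suffices to prove $\mathbb EX_e\le(1+9/(T-1))b^2$ for the cost $x^2$, where $D(v)=v^2$.

If $|N_e|\le T$, integrality of the loads gives
$$\mathbb EX_e\le\tfrac12\big(a+b-(a-b)^2\big)\le b\le b^2.$$
Otherwise put $\tau=1/(T+1)$. Then $|N_e|\le\tau(a+b)^2$, so
$$\mathbb EX_e\le\tfrac12\max\{a,b\}^2+\tau(a+b)^2-(a-b)^2.$$
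For $a\le b$ this is at most $(1/2+4\tau)b^2$. For $a\ge b$, maximizing the concave quadratic in $a$ bounds it by the larger quantity
$$\frac{1+7\tau}{1-2\tau}\,b^2=\left(1+\frac9{T-1}\right)b^2.$$

For the limit, fix $\gamma\in(0,1)$. For a large enough even $\Delta$ and every large $n$, there is a $\Delta$-regular graph on $n$ vertices with second adjacency eigenvalue at most $\gamma\Delta$ [15]. In this graph, $|\partial S|\ge(1-\gamma)^2\Delta|S|$ whenever $|S|\le\gamma n$.

Use the game leading to (21), with $p=2$, $w\equiv1$, $g_v=(1-\gamma)^2\Delta$, and $n=\lfloor m/(\Delta+1)\rfloor$. It has at most $m$ resources. Its all-old profile is $k$-strong for $k\le\gamma n$, and costs $1+2(1-\gamma)^2$ times the all-new profile. Let $\gamma\to0$. The matching upper bound is the known value $3$ for $k=1$ [4]. ∎

## Conclusion

For unit-weight agents with polynomial latencies, the number of resources determines how much collaboration is needed in the worst case, however large the population. For $256\le m\le k\le2^{m/32}$, the excess cost of collaborative equilibria has order $\Lambda^{-2}$, and altruism attains the best order available to any oblivious design. The best leading constant under design remains open, as does the behavior between $k=2^{m/32}$ and the exact-optimality bound $(2m+1)^m$.
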